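# A SHORT PROOF OF THE INHERITANCE THEOREM FOR NONSMOOTH SYMMETRIC-MATRIX-VALUED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f:\mathbb R\to\mathbb R$ acts on (block-diagonal) real symmetric matrices through their eigenvalues. Chen, Qi, and Tseng proved that the resulting matrix function is continuous, locally Lipschitz, Lipschitz, directionally differentiable, differentiable, continuously differentiable, or semismooth exactly when $f$ is. They also proved that it is $\min\{1,\rho\}$-order semismooth when $f$ is $\rho$-order semismooth. We give a short, self-contained proof of these statements and of their pointwise versions. The main step is one expansion, valid for every $f$, which is read off from Newton's interpolation formula. No perturbation theorem for eigenvectors or eigenprojections is used, and no smoothing of $f$.

**Key words.** symmetric-matrix-valued function, Löwner operator, divided difference, semismooth function

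**AMS subject classifications.** 15A16, 49J52, 90C33

## 1. Introduction

Fix block sizes $n_1,\dots,n_m$ with sum $n$. Among the real block-diagonal matrices with these block sizes, write $\mathcal S$ for the symmetric ones and $\mathcal O$ for the orthogonal ones. We give $\mathcal S$ the inner product $\langle x,y\rangle:=\operatorname{tr}[xy]$ and the Frobenius norm $\|\cdot\|$. Diagonalizing block by block, we can write each $x\in\mathcal S$ as

$$x=p\,\operatorname{diag}[\lambda_i]\,p^T,\qquad p\in\mathcal O,\quad \lambda\in\mathbb R^n. \tag{1}$$

Let $\sigma(x)$ be the set of eigenvalues of $x$, and let $P_a$ be the orthogonal projection onto the eigenspace of $a\in\sigma(x)$. For $f:\mathbb R\to\mathbb R$, put

$$f^\square(x):=p\,\operatorname{diag}[f(\lambda_i)]\,p^T=\sum_{a\in\sigma(x)}f(a)P_a. \tag{2}$$

The last expression shows that $f^\square(x)$ does not depend on the decomposition (1), and that $f\mapsto f^\square(x)$ respects sums and products.

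For continuously differentiable $f$, the Jacobian of $f^\square$ is given by the Daleckii–Krein formula [1, Thm. V.3.3]. Sun and Sun [14] proved that $f^\square$ is strongly semismooth when $f=|\cdot|$. Chen, Qi, and Tseng [3] then established the general inheritance theorem, which has three parts.

- Each of continuity, strict continuity, Lipschitz continuity with a given constant, directional differentiability, differentiability, continuous differentiability, and semismoothness holds for $f^\square$ if and only if it holds for $f$.
- The derivatives of $f^\square$ have explicit formulas in terms of divided differences.
- If $f$ is $\rho$-order semismooth, then $f^\square$ is $\min\{1,\rho\}$-order semismooth.

Their proof uses an upper Lipschitz estimate for eigenvectors, Weyl's inequality, Rellich's theorem on analytic eigenvectors, and mollification. It also needs separate entrywise calculations for differentiability and for semismoothness.

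Shapiro [13] gave another treatment of directional differentiability and semismoothness. There are extensions to spectral functions [8, 11], Euclidean Jordan algebras [15], and spectral operators [2, 5, 6]. Ding, Sun, Sun, and Toh [5, 6] split the operator into a smooth part and a remainder. They control these through the differentiability of spectral projections and perturbation estimates for singular values and vectors. Carlsson [2] obtains differentiability from contour integrals. To our knowledge, all earlier proofs of the semismoothness statement rest on perturbation theory for eigenvectors or eigenprojections, though we have not compared [11, 13, 15] with the present argument line by line.

Here we prove the whole inheritance theorem (Propositions 4.1–4.6) without that theory. An eigenvector of $x+h$ is an approximate eigenvector of $x$, with residual $O(\|h\|)$. When Newton's interpolation formula for $f^\square(x)$ is placed between two such vectors, its remainder becomes a product of two residuals. This gives an expansion with error $O(\|h\|^2)$ for an arbitrary $f$ (Lemma 3.1). That one expansion yields continuity, directional differentiability, differentiability, and semismoothness. The description of the generalized Jacobian in [3, Lem. 4.7, Prop. 4.8] and the applications in [3, sec. 5] are separate results, which we neither use nor reprove.

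Several ingredients are borrowed. Working in an eigenbasis of $x+h$ comes from [3, 14], and Lemma 2.1 is due to Sun and Sun [14]. Estimates like (4) and (5) underlie [5, 6], where they are derived from perturbation theory. The second-order accuracy of approximate eigenvectors is familiar from the Rayleigh quotient [10]. Passing to convergent sequences of eigenbases is a device used in [8]. The Lipschitz bound (12) is classical [7], and we include its usual proof. Our contribution is the interpolation proof of Lemma 3.1 and the derivation of the theorem from it.

Our notation follows [3] where possible. We write $p_i$ for the $i$th column of $p$, $\circ$ for the entrywise product, and $\delta_{ij}$ for the Kronecker symbol. The divided difference is
$$f[a,b]:=\frac{f(a)-f(b)}{a-b}\quad(a\ne b),\qquad f[a,a]:=f'(a)\quad\text{when this derivative exists},$$
and $f^{[1]}(\lambda)$ is the matrix with entries $f[\lambda_i,\lambda_j]$. Bounds written $O(\cdot)$ or $o(\cdot)$ may depend on $f$ and the base point $x$, but never on a choice of eigenvectors. Eigenvalues are not assumed to be ordered.

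## 2. Basic properties

Let $F$ be a map between finite-dimensional Euclidean spaces. We call $F$ *strictly continuous* at $x$ if it is Lipschitz near $x$. It is *directionally differentiable* at $x$ if
$$F'(x;h):=\lim_{t\downarrow0}\frac{F(x+th)-F(x)}{t}$$
exists for every $h$. Differentiability is meant in the Fréchet sense, with Jacobian $\nabla F(x)$. We call $F$ *continuously differentiable* at $x$ if $\nabla F$ exists near $x$ and is continuous at $x$.

Suppose $F$ is Lipschitz near $y$. By Rademacher's theorem it is differentiable almost everywhere near $y$. The set $\partial_BF(y)$ consists of all limits of $\nabla F(y^k)$ along points of differentiability $y^k\to y$. Its convex hull is Clarke's generalized Jacobian $\partial F(y)$ [4].

Following [9, 12], $F$ is *semismooth* at $x$ if it is strictly continuous and directionally differentiable at $x$ and, as $h\to0$,

$$F(x+h)-F(x)-Vh=o(\|h\|)\quad\text{uniformly in }V\in\partial F(x+h). \tag{3}$$

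It is *$\rho$-order semismooth* at $x$, where $0<\rho<\infty$, if in addition (3) holds with $O(\|h\|^{1+\rho})$. The case $\rho=1$ is called *strong semismoothness*. When no point is named, a property is required at every point.

**Lemma 2.1.** *Let $F$ be strictly continuous at $x$. To verify (3), or its $\rho$-order version, it suffices to take $V=\nabla F(x+h)$ at those $h$ for which this Jacobian exists.*

*Proof.* Let $\theta=1$ or $\theta=1+\rho$. Suppose that
$$\|F(y)-F(x)-V(y-x)\|\le\epsilon\|y-x\|^\theta$$
holds with $V=\nabla F(y)$ at all points of differentiability $y$ in an open ball about $x$ on which $F$ is Lipschitz. Both sides are continuous in $(y,V)$, so the inequality holds for all $y$ in the ball and all $V\in\partial_BF(y)$. The left side is convex in $V$, so it holds for all $V\in\partial F(y)$. ∎

## 3. A perturbation formula for symmetric matrices

The following lemma is the main step. It makes no assumption on $f$.

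**Lemma 3.1.** *Fix $f:\mathbb R\to\mathbb R$ and $x\in\mathcal S$. Given $h\in\mathcal S$, take any decomposition $x+h=q\operatorname{diag}[\mu_i]q^T$ with $q\in\mathcal O$. For each $i$, let $\lambda_i$ be a point of $\sigma(x)$ nearest to $\mu_i$. Put*
$$\tilde h:=q^Thq,\qquad c_{ij}:=\begin{cases}f[\lambda_i,\lambda_j]&\text{if }\lambda_i\ne\lambda_j,\\ 0&\text{if }\lambda_i=\lambda_j.\end{cases}$$
*Then $|\mu_i-\lambda_i|\le\|h\|$ for all $i$, and*

$$q^T\big(f^\square(x+h)-f^\square(x)\big)q=\operatorname{diag}[f(\mu_i)-f(\lambda_i)]+c\circ\tilde h+O(\|h\|^2). \tag{4}$$

*In particular,*

$$\tilde h_{ij}=(\mu_i-\lambda_i)\delta_{ij}+O(\|h\|^2)\qquad\text{whenever }\lambda_i=\lambda_j. \tag{5}$$

*Proof.* We have $(x-\mu_iI)q_i=-hq_i$, and every eigenvalue of the symmetric matrix $x-\mu_iI$ has modulus at least $|\mu_i-\lambda_i|$. Hence $|\mu_i-\lambda_i|\le\|hq_i\|\le\|h\|$. It follows that the residual
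$$e_i:=(x-\lambda_iI)q_i=(\mu_i-\lambda_i)q_i-hq_i$$
has norm at most $2\|h\|$.

Fix $i$ and $j$. The function $\xi\mapsto f(\xi)-f(\lambda_i)-c_{ij}(\xi-\lambda_i)$ vanishes at $\lambda_i$ and at $\lambda_j$. It therefore equals $(\xi-\lambda_i)g(\xi)(\xi-\lambda_j)$, where $g$ is defined by division off $\{\lambda_i,\lambda_j\}$ and is zero on that set. This is so even when $\lambda_i=\lambda_j$, since no regularity is asked of $g$. Evaluating at $x$ gives Newton's formula

$$f^\square(x)=f(\lambda_i)I+c_{ij}(x-\lambda_iI)+(x-\lambda_iI)\,g^\square(x)\,(x-\lambda_jI). \tag{6}$$

Multiply by $q_i^T$ on the left and by $q_j$ on the right. Since $e_i^Tq_j=(\mu_i-\lambda_i)\delta_{ij}-\tilde h_{ij}$ and $c_{ii}=0$, we get
$$q_i^Tf^\square(x)q_j=f(\lambda_i)\delta_{ij}-c_{ij}\tilde h_{ij}+e_i^Tg^\square(x)e_j.$$
The matrix $g^\square(x)$ is one of finitely many, indexed by the pairs $(\lambda_i,\lambda_j)\in\sigma(x)^2$. So the last term is $O(\|h\|^2)$. Subtracting from $q_i^Tf^\square(x+h)q_j=f(\mu_i)\delta_{ij}$ proves (4). Taking $f(\xi)=\xi$ in (4) gives (5). ∎

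To take limits in (4) we need only compactness.

**Lemma 3.2.** *Let $y^k=q^k\operatorname{diag}[\mu_i^k](q^k)^T\to x$, with $q^k\in\mathcal O$. Every subsequence has a further subsequence along which $q^k\to p$ and $\mu^k\to\lambda$, where $p$ and $\lambda$ satisfy (1). Along it, $\lambda_i$ is the point of $\sigma(x)$ nearest to $\mu_i^k$ for all large $k$.*

*Proof.* The set $\mathcal O$ is compact. If $q^k\to p$, then $\operatorname{diag}[\mu_i^k]=(q^k)^Ty^kq^k\to p^Txp$, so $p^Txp$ is diagonal. The last assertion holds because $\sigma(x)$ is finite. ∎

## 4. Continuity and differential properties of $f^\square$

Throughout this section, $f:\mathbb R\to\mathbb R$ and $x\in\mathcal S$ are arbitrary. We state the results at the point $x$. The global statements follow, because every real number is an eigenvalue of some matrix in $\mathcal S$.

One observation settles the "only if" parts of Propositions 4.1–4.5. Given (1), the matrix $u:=p_ip_i^T$ lies in $\mathcal S$ and has norm one, and

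$$f(\xi)=\big\langle u,\ f^\square\big(x+(\xi-\lambda_i)u\big)\big\rangle\qquad\forall\,\xi\in\mathbb R. \tag{7}$$

Thus $f$ is a linear functional of the restriction of $f^\square$ to a line. Each property in those propositions therefore passes from $f^\square$ at $x$ to $f$ at $\lambda_i$, and Lipschitz constants do not increase. It remains to prove their "if" parts.

**Proposition 4.1.** *$f^\square$ is continuous at $x$ if and only if $f$ is continuous at each point of $\sigma(x)$.*

*Proof.* In (4), the $c_{ij}$ and the $\lambda_i$ range over finite sets, and $|\mu_i-\lambda_i|\le\|h\|$. So the right side tends to zero with $h$. ∎

Call a decomposition (1) *adapted to $h$* if $(p^Thp)_{ij}=0$ whenever $\lambda_i=\lambda_j$ and $i\ne j$.

**Proposition 4.2.** *$f^\square$ is directionally differentiable at $x$ if and only if $f$ is directionally differentiable at each point of $\sigma(x)$. In that case every $h\in\mathcal S$ has an adapted decomposition, and in any such decomposition*

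$$\big(p^T(f^\square)'(x;h)\,p\big)_{ij}=\begin{cases}f[\lambda_i,\lambda_j]\,(p^Thp)_{ij}&\text{if }\lambda_i\ne\lambda_j,\\ f'\big(\lambda_i;(p^Thp)_{ij}\big)&\text{if }\lambda_i=\lambda_j.\end{cases} \tag{8}$$

*Proof.* For $a\in\sigma(x)$, put $\phi_a:=f'(a;\cdot)$. This function is linear on each closed half-line from $0$, and $f(a+\tau)=f(a)+\phi_a(\tau)+o(|\tau|)$. With $a$ and $b$ ranging over $\sigma(x)$, define

$$D(h):=\sum_{a\ne b}f[a,b]\,P_ahP_b+\sum_a\phi_a^\square(P_ahP_a). \tag{9}$$

In a decomposition adapted to $h$, each $p^TP_ahP_ap$ is diagonal. Since $\phi_a(0)=0$, the entries of $p^TD(h)p$ are then the right side of (8). We show that

$$\frac{f^\square(x+t_kh^k)-f^\square(x)}{t_k}\to D(h)\qquad\text{whenever }t_k>0,\ t_k\to0,\ h^k\to h. \tag{10}$$

It suffices to prove this along the subsequences that Lemma 3.2 provides for $y^k:=x+t_kh^k$. Apply Lemma 3.1 to the perturbation $t_kh^k$ and divide by $t_k$. In the limit, (5) shows that the decomposition $(p,\lambda)$ is adapted to $h$ and that $(\mu_i^k-\lambda_i)/t_k\to(p^Thp)_{ii}$. Hence
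$$\frac{f(\mu_i^k)-f(\lambda_i)}{t_k}\to f'\big(\lambda_i;(p^Thp)_{ii}\big).$$
By (4), the quotient in (10) tends to
$$p\Big(\operatorname{diag}\big[f'\big(\lambda_i;(p^Thp)_{ii}\big)\big]+c\circ(p^Thp)\Big)p^T=D(h).$$
This proves (10). Taking $h^k=h$ gives $(f^\square)'(x;h)=D(h)$. ∎

Differentiability is the case in which $D$ is linear.

**Proposition 4.3.** *$f^\square$ is differentiable at $x$ if and only if $f$ is differentiable at each point of $\sigma(x)$. In that case, for every decomposition (1),*

$$\nabla f^\square(x)h=p\big(f^{[1]}(\lambda)\circ(p^Thp)\big)p^T\qquad\forall\,h\in\mathcal S. \tag{11}$$

*Proof.* Now $\phi_a(\tau)=f'(a)\tau$, so $D(h)=\sum_{a,b}f[a,b]P_ahP_b$. This is linear in $h$ and equals the right side of (11). Write any sequence of nonzero increments tending to zero as $t_kh^k$, with $t_k>0$ and $\|h^k\|=1$. Every subsequence has a further subsequence along which $h^k$ converges. Along it, (10) and the linearity of $D$ give
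$$f^\square(x+t_kh^k)-f^\square(x)-D(t_kh^k)=o(t_k).\qquad ∎$$

**Proposition 4.4.** *$f^\square$ is continuously differentiable at $x$ if and only if $f$ is continuously differentiable at each point of $\sigma(x)$.*

*Proof.* By Lemma 3.1, the eigenvalues of matrices near $x$ lie near $\sigma(x)$. So $f^\square$ is differentiable near $x$ by Proposition 4.3. Let $y^k\to x$, and pass to a subsequence as in Lemma 3.2. Then $f[\mu_i^k,\mu_j^k]\to f[\lambda_i,\lambda_j]$. This follows from the continuity of $f$ if $\lambda_i\ne\lambda_j$, and from the mean value theorem and the continuity of $f'$ at $\lambda_i$ otherwise. By (11), $\nabla f^\square(y^k)\to\nabla f^\square(x)$. ∎

The Lipschitz properties need no differentiation.

**Proposition 4.5.**

(a) *$f^\square$ is Lipschitz with constant $\kappa$ if and only if $f$ is.*

(b) *$f^\square$ is strictly continuous at $x$ if and only if $f$ is strictly continuous at each point of $\sigma(x)$.*

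*Proof.* Let $y=q\operatorname{diag}[\mu_i]q^T$ and $z=w\operatorname{diag}[\nu_j]w^T$, with $q,w\in\mathcal O$. Then
$$q_i^T\big(f^\square(y)-f^\square(z)\big)w_j=\big(f(\mu_i)-f(\nu_j)\big)q_i^Tw_j,\qquad q_i^T(y-z)w_j=(\mu_i-\nu_j)\,q_i^Tw_j.$$
If $f$ has Lipschitz constant $\kappa$ on $\sigma(y)\cup\sigma(z)$, squaring and summing over $i,j$ gives

$$\|f^\square(y)-f^\square(z)\|\le\kappa\|y-z\|. \tag{12}$$

This proves (a).

For (b), choose $\gamma>0$ so small that the intervals $[a-\gamma,a+\gamma]$, $a\in\sigma(x)$, are disjoint and $f$ is Lipschitz on each. They are a positive distance apart and $f$ is bounded on them, so $f$ is Lipschitz on their union $N$. By Lemma 3.1, $N$ contains the eigenvalues of every matrix within distance $\gamma$ of $x$. Now apply (12). ∎

For semismoothness, we show that the matrix remainder in (3) is the diagonal matrix of scalar remainders, up to a change of basis and an error $O(\|h\|^2)$.

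**Proposition 4.6.** *Let $0<\rho<\infty$.*

(a) *If $f$ is semismooth at each point of $\sigma(x)$, then $f^\square$ is semismooth at $x$. If $f$ is $\rho$-order semismooth at these points, then $f^\square$ is $\min\{1,\rho\}$-order semismooth at $x$.*

(b) *If $f^\square$ is semismooth (respectively, $\rho$-order semismooth) at $x$, then so is $f$ at each point of $\sigma(x)$.*

*Proof.* In both directions, Propositions 4.2 and 4.5 supply directional differentiability and strict continuity. By Lemma 2.1, only the remainders at points of differentiability need to be estimated. These are
$$R(h):=f^\square(x+h)-f^\square(x)-\nabla f^\square(x+h)h,\qquad r(a,\xi):=f(\xi)-f(a)-f'(\xi)(\xi-a).$$

(a) Take $\gamma$ and $N$ as in the preceding proof, and let $\kappa$ be a Lipschitz constant of $f$ on $N$. Suppose that $\|h\|<\gamma$ and that $f^\square$ is differentiable at $x+h$. We use the notation of Lemma 3.1. Each $\mu_i$ is interior to $N$, and $f$ is differentiable there by Proposition 4.3. So $d:=f^{[1]}(\mu)$ is defined and $|d_{ij}|\le\kappa$. Combining (4) with (11) at $x+h$ gives
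$$q^TR(h)q=\operatorname{diag}[f(\mu_i)-f(\lambda_i)]+(c-d)\circ\tilde h+O(\|h\|^2).$$

If $\lambda_i\ne\lambda_j$, then $c_{ij}-d_{ij}=O(\|h\|)$. Indeed, the numerators of these two quotients differ by at most $2\kappa\|h\|$, the denominators differ by at most $2\|h\|$, and $|\lambda_i-\lambda_j|$ is at least the smallest gap in $\sigma(x)$. Hence $(c_{ij}-d_{ij})\tilde h_{ij}=O(\|h\|^2)$.

If $\lambda_i=\lambda_j$, then $c_{ij}=0$, and (5) gives
$$(c_{ij}-d_{ij})\tilde h_{ij}=-f'(\mu_i)(\mu_i-\lambda_i)\delta_{ij}+O(\|h\|^2).$$

Together these yield

$$q^TR(h)q=\operatorname{diag}[r(\lambda_i,\mu_i)]+O(\|h\|^2). \tag{13}$$

Here $\lambda_i$ lies in the finite set $\sigma(x)$, $|\mu_i-\lambda_i|\le\|h\|$, and $f'(\mu_i)\in\partial f(\mu_i)$. So $r(\lambda_i,\mu_i)$ is $o(\|h\|)$ under the first hypothesis and $O(\|h\|^{1+\rho})$ under the second. Both claims follow from (13).

(b) Fix a decomposition (1) and an index $i$. Let $\mu_i\ne\lambda_i$ be a point of differentiability of $f$ close to $\lambda_i$. Such points are dense near $\sigma(x)$, so for $j\ne i$ we can choose points of differentiability $\mu_j$ with $|\mu_j-\lambda_j|\le|\mu_i-\lambda_i|$. Put $h:=p\operatorname{diag}[\mu_j-\lambda_j]p^T$. By Proposition 4.3, $f^\square$ is differentiable at $x+h$, and $p^TR(h)p=\operatorname{diag}[r(\lambda_j,\mu_j)]$. Therefore
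$$|r(\lambda_i,\mu_i)|\le\|R(h)\|,\qquad \|h\|\le\sqrt n\,|\mu_i-\lambda_i|,$$
and the bound on $R$ passes to $r$. ∎

The exponent $\min\{1,\rho\}$ cannot be improved in general. The function $f=|\cdot|$ is $\rho$-order semismooth for every $\rho$. But for
$$x=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad h=\begin{pmatrix}0&\tau\\ \tau&0\end{pmatrix},$$
we have $f^\square(x+h)=(1+\tau^2)^{1/2}I$. Hence $R(h)=\big((1+\tau^2)^{-1/2}-1\big)I$, which has exact order $\tau^2$.

Taking $f(\xi)=\max\{0,\xi\}$ in Proposition 4.6 recovers the strong semismoothness of the projection onto the positive semidefinite cone [14]. This is the fact behind the semismooth reformulation of the semidefinite complementarity problem in [3, sec. 5].

## 5. Final remarks

Apart from Lemma 3.1, the argument uses the spectral theorem, compactness, the mean value theorem, and the almost everywhere differentiability of Lipschitz functions. The interpolation identity (6) does the work of both the eigenvector estimate and Rellich's theorem in [3]. It requires no matching of the eigenvectors of $x+h$ with those of $x$, so repeated eigenvalues and the block structure need no special treatment.

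The constants in (4) and (13) depend on the gaps between the distinct eigenvalues of $x$, and we do not claim that they are uniform in $x$. We have also treated only matrix functions generated by a function of one variable. We leave open whether the same argument shortens the theory of the more general spectral operators of [5, 6].

## References

[1] R. Bhatia, *Matrix Analysis*, Springer-Verlag, New York, 1997.

[2] M. Carlsson, *Perturbation theory for Hermitian matrix-functions based on vector-fields*, preprint, arXiv:1811.08358, 2018.

[3] X. Chen, H. Qi, and P. Tseng, *Analysis of nonsmooth symmetric-matrix-valued functions with applications to semidefinite complementarity problems*, SIAM J. Optim., 13 (2003), pp. 960–985.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[5] C. Ding, D. Sun, J. Sun, and K.-C. Toh, *Spectral operators of matrices*, Math. Program., 168 (2018), pp. 509–531; longer version at arXiv:1401.2269.

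[6] C. Ding, D. Sun, J. Sun, and K.-C. Toh, *Spectral operators of matrices: Semismoothness and characterizations of the generalized Jacobian*, SIAM J. Optim., 30 (2020), pp. 630–659.

[7] F. Kittaneh, *On Lipschitz functions of normal operators*, Proc. Amer. Math. Soc., 94 (1985), pp. 416–418.

[8] A. S. Lewis and H. S. Sendov, *Twice differentiable spectral functions*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 368–386.

[9] R. Mifflin, *Semismooth and semiconvex functions in constrained optimization*, SIAM J. Control Optim., 15 (1977), pp. 959–972.

[10] B. N. Parlett, *The Symmetric Eigenvalue Problem*, SIAM, Philadelphia, 1998.

[11] H. Qi and X. Yang, *Semismoothness of spectral functions*, SIAM J. Matrix Anal. Appl., 25 (2003), pp. 766–783.

[12] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Programming, 58 (1993), pp. 353–367.

[13] A. Shapiro, *On the differentiability of symmetric matrix valued functions*, J. Convex Anal., 30 (2023), pp. 1307–1317; preprint, 2002.

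[14] D. Sun and J. Sun, *Semismooth matrix-valued functions*, Math. Oper. Res., 27 (2002), pp. 150–169.

[15] D. Sun and J. Sun, *Löwner's operator and spectral functions in Euclidean Jordan algebras*, Math. Oper. Res., 33 (2008), pp. 421–445.
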